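\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[colorlinks=true]{hyperref}

\spnewtheorem{clm}{Claim}{\bfseries}{\itshape}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hm}{\operatorname{hm}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Bernstein Bounds with Optimal Curvature for Beta Distribution, and Their Dirichlet Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Skorski's Bernstein inequality for the beta distribution matches the variance and, on the heavier tail only, the skewness. We prove a strictly stronger closed-form inequality that matches variance, skewness and kurtosis, on both tails and for all parameters. With an optimal constant in front, it also improves the Bernstein inequality of Henzi and D\"umbgen throughout its range. We further determine all optimal pairs of variance proxy and scale, and give versions for Dirichlet vectors and for sums of independent Dirichlet process means.

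The proofs rest on a first-order differential inequality, which the Cram\'er transform of a Dirichlet distribution satisfies along every line through the mean.
\end{abstract}

\section{Introduction}

\subsection{Background}

Beta laws describe uniform order statistics, lengths of random projections and posteriors of success probabilities. Arguments that use them usually need a tail estimate that can be inverted in closed form and that survives the addition of independent terms. Bernstein inequalities derived from the moment generating function have both properties.

For $X\sim\mathsf{Beta}(\alpha,\beta)$ with $\alpha,\beta>0$ we write
\begin{align}\label{eq:param}
n\triangleq\alpha+\beta,\quad p\triangleq\frac{\alpha}{n},\quad q\triangleq\frac{\beta}{n},\quad
v\triangleq\frac{pq}{n+1},\quad c\triangleq\frac{2(q-p)}{n+2}.
\end{align}
Here $p$ is the mean, $v$ the variance and $cv$ the third central moment. Let
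\[
\psi(t)\triangleq\log\E\,\mathrm{e}^{t(X-p)},\qquad \psi^*(\eps)\triangleq\sup_{t\in\mathbb R}\{t\eps-\psi(t)\}.
\]
Skorski~\cite{skorski} proved that for $\eps\geqslant0$, with $c_+=\max(c,0)$,
\begin{align}\label{eq:skorski}
\Prob\{X\geqslant p+\eps\}\leqslant \mathrm{e}^{-\psi^*(\eps)}\leqslant\exp\left(-\frac{\eps^2}{2(v+c_+\eps/3)}\right).
\end{align}
This exponent equals $\psi^*(\eps)+O(\eps^4)$ when $\alpha\leqslant\beta$, but only $\psi^*(\eps)+O(\eps^3)$ when $\alpha>\beta$. He also noted that a different scale might do better for larger deviations.

We show that the positive part in \eqref{eq:skorski} can be dropped and that a quadratic term, which we call the \emph{curvature}, can be subtracted from the denominator. The resulting exponent equals $\psi^*(\eps)+O(\eps^5)$ in all cases.

\subsection{Contribution}

\begin{itemize}
\item \textbf{A Bernstein inequality exact to the fourth order.} It holds for all $\alpha,\beta>0$ and both tails, and is strictly stronger than \eqref{eq:skorski} at every positive deviation inside the support (Theorem~\ref{thm:main}). A version with a constant in front improves the Bernstein inequality of~\cite{hd} (Theorem~\ref{thm:prefactor}).
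\item \textbf{All optimal variance--scale pairs.} The function $\eps^2/(2\psi^*(\eps))$ is strictly concave, and the optimal pairs are given by its tangents (Theorem~\ref{thm:shape} and Corollary~\ref{cor:all}).
\item \textbf{Dirichlet extensions.} We prove a Bernstein inequality in any dimension with the exact covariance and third cumulants (Theorem~\ref{thm:dir}), and one for sums of independent Dirichlet process means (Theorem~\ref{thm:sums}).
\item \textbf{A differential inequality for the Cram\'er transform.} It replaces the moment recursion of~\cite{skorski} and is insensitive to the sign of the skewness and to the dimension (Theorem~\ref{thm:ode}).
\end{itemize}

\subsection{Related Work}

The natural benchmark is $\psi^*$. By Cram\'er's theorem~\cite{dz}, it is the largest exponent $E(\eps)$ for which the average of $m$ independent copies of $X$ obeys the tail bound $\mathrm{e}^{-mE(\eps)}$ for every $m$. Besides \eqref{eq:skorski}, the closest results are the following.

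\begin{itemize}
\item Henzi and D\"umbgen~\cite[Corollary 3.6]{hd} proved for $\alpha,\beta\geqslant1$ that
\begin{align}\label{eq:hd}
\Prob\{X\geqslant p+\eps\}\leqslant\exp\left(-\frac{(n+1+\alpha/\beta)\,\eps^2}{2\left(pq+\frac23(q-p)_+\eps\right)}\right).
\end{align}
This is stronger than \eqref{eq:skorski} on the lighter tail and can be weaker on the heavier one. Quadratic denominators occur in their Corollaries 3.5 and 3.7, with a shifted centre or a restricted range of $\eps$, and earlier in Massart's binomial estimate~\cite{massart}.
\item Marchal and Arbel~\cite{ma} found the optimal variance proxy for scale zero, using Kummer's differential equation. Their result and Skorski's correspond to two tangents in Corollary~\ref{cor:all}.
\item Perrault et al.~\cite{pcgf} showed that the Cram\'er transform of a Dirichlet law is at least $n$ times a reversed Kullback--Leibler divergence, which recovers D\"umbgen's tail bound~\cite{dumbgen}. This exponent does not match the variance. Theorem~\ref{thm:dir} improves it at every point other than the mean. A Bernstein inequality for Dirichlet weighted sums, whose variance proxy exceeds twice the variance, appears in~\cite[Lemma C.6]{tiapkin}.
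\item The function $p+\psi'$ is the logarithmic derivative of Kummer's function. It and its inverse were bounded by Sra and Karp~\cite{sk} and by Sablica and Hornik~\cite{sh}, in forms other than Bernstein's. In the beta case, Theorem~\ref{thm:ode} is the Riccati equation \cite[(3.5)]{sk} written for the inverse function.
\end{itemize}

\begin{remark}[Scope]
Our subject is bounds of Bernstein form and the Cram\'er transform behind them. For the tail of a single beta variable there are estimates of other shapes, notably Segura's~\cite{segura} and the perturbed Kullback--Leibler bounds of~\cite{hd,perrault}. They are often tighter than any Chernoff bound, and we do not claim to supersede them or \cite[Corollaries 3.5 and 3.7]{hd}. They do not play the role of $\psi^*$: the perturbed exponents are positive at $\eps=0$, so they are not valid for averages.
\end{remark}

\subsection{Organization}

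The theorems are stated in Section~\ref{sec:results}. Section~\ref{sec:prelim} collects the tools, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} is a summary.

\section{Results}\label{sec:results}

\subsection{Bernstein Bounds with Optimal Curvature}

\begin{theorem}[Bernstein's Inequality with Curvature]\label{thm:main}
Let $X\sim\mathsf{Beta}(\alpha,\beta)$ with $\alpha,\beta>0$. In the notation \eqref{eq:param}, put
\begin{align}
d_0\triangleq\frac{1}{2(n+3)},\qquad d_1\triangleq d_0+\frac{n+12}{72(n+3)}\cdot\frac{c^2}{v},
\end{align}
and
\begin{align}
Q(\eps)\triangleq v+\frac{c\eps}{3}-d(\eps)\,\eps^2,\qquad
d(\eps)\triangleq
\begin{cases}
d_1 & \alpha\geqslant\beta\\
\max\left\{d_0,\dfrac{d_1}{1+c\eps/v}\right\} & \alpha<\beta.
\end{cases}
\end{align}
Then for $0\leqslant\eps<q$ we have $Q(\eps)>0$ and
\begin{align}\label{eq:main}
\Prob\{X\geqslant p+\eps\}\leqslant \mathrm{e}^{-\psi^*(\eps)}\leqslant\exp\left(-\frac{\eps^2}{2Q(\eps)}\right).
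\end{align}
For $0\leqslant\eps<p$, the probability $\Prob\{X\leqslant p-\eps\}$ obeys the same bound with $\alpha$ and $\beta$ interchanged.
\end{theorem}

\begin{remark}[A Single Formula]
Since $d(\eps)\geqslant d_0$, for all $\alpha,\beta>0$ and $0\leqslant\eps<q$,
\begin{align}
\Prob\{X\geqslant p+\eps\}\leqslant
\exp\left(-\frac{\eps^2/2}{\frac{pq}{n+1}+\frac23\cdot\frac{(q-p)\eps}{n+2}-\frac12\cdot\frac{\eps^2}{n+3}}\right).
\end{align}
\end{remark}

\begin{remark}[Size of the Gain]
Consider the ratio of the exponents in \eqref{eq:main} and \eqref{eq:skorski} at the end $\eps=q$ of the support. It tends to $4$ as $\beta\to\infty$ with $\alpha$ fixed, and to $18/5$ as $\alpha\to\infty$ with $\beta$ fixed.
\end{remark}

The smallest denominator that could replace $Q$ in \eqref{eq:main} is
\[
G(\eps)\triangleq\frac{\eps^2}{2\psi^*(\eps)}\quad(-p<\eps<q),\qquad G(0)\triangleq v.
\]

\begin{theorem}[Shape of the Cram\'er--Chernoff Bound]\label{thm:shape}
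The function $G$ is strictly concave on $(-p,q)$, and as $\eps\to0$
\begin{align}\label{eq:Gexp}
G(\eps)=v+\frac{c\eps}{3}-d_1\eps^2+O(\eps^3).
\end{align}
\end{theorem}

We have $d(\eps)=d_1+O(\eps)$, and $d_1=d_0$ when $\alpha=\beta$. So \eqref{eq:Gexp} gives at once:

\begin{corollary}[Optimality of Theorem~\ref{thm:main}]
For all $\alpha,\beta>0$ the exponent in \eqref{eq:main} equals $\psi^*(\eps)+O(\eps^5)$. In the second inequality of \eqref{eq:main}, $v$ cannot be decreased; given $v$, the scale $c$ cannot be decreased; and given both, $d(\eps)$ cannot be replaced by a constant larger than $d_1$. The largest valid curvature that depends on $n$ alone is $d_0$.
\end{corollary}

Concavity also settles how the scale can be traded against the variance proxy. Call $(v',c')\in\mathbb R^2$ \emph{admissible} if $v'+c'\eps/3\geqslant G(\eps)$ on $[0,q)$, that is, if the Chernoff bound implies the upper-tail Bernstein inequality with these parameters. Call it \emph{optimal} if, in addition, no other admissible pair is at most as large in both coordinates.

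\begin{corollary}[All Optimal Bernstein Inequalities]\label{cor:all}
The optimal pairs are exactly
\[
(v_z,c_z)\triangleq\big(G(z)-zG'(z),\ 3G'(z)\big),\qquad 0\leqslant z<q,
\]
and every admissible pair is coordinatewise at least one of them. The scale $c_z$ decreases continuously from $c$ to $-\infty$. The Bernstein bound with parameters $(v_z,c_z)$ equals the Chernoff bound at $\eps=z$.
\end{corollary}

For $\alpha\leqslant\beta$, the pair with $z=0$ is Skorski's, and the pair with $c_z=0$ gives the variance proxy $\max G$ of Marchal and Arbel.

The bound \eqref{eq:hd} is smaller than $\mathrm{e}^{-\psi^*(\eps)}$ for small $\eps>0$. To improve on it everywhere we put a constant in front of \eqref{eq:main}.

\begin{theorem}[Optimal Constant in Front]\label{thm:prefactor}
Let $\alpha,\beta\geqslant1$ and $0\leqslant\eps<q$. Then
\begin{align}\label{eq:prefactor}
\Prob\{X\geqslant p+\eps\}\leqslant C\exp\left(-\frac{\eps^2}{2Q(\eps)}\right),\qquad
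C\triangleq\begin{cases}1/2&\alpha\leqslant\beta\\ 1-1/\mathrm{e}&\alpha>\beta.\end{cases}
\end{align}
Neither value of $C$ can be replaced by a smaller absolute constant. The bound \eqref{eq:prefactor} is always less than $0.86$ times the bound \eqref{eq:hd}.
\end{theorem}

\subsection{Dirichlet Distributions and Sums}

Let $\pi\in\mathbb R^k$, $k\geqslant2$, be a probability vector with positive entries, let $n>0$ and let $X\sim\mathsf{Dir}(n\pi)$. Put
\[
T\triangleq\Big\{\delta\in\mathbb R^k:\sum_i\delta_i=0\Big\},\qquad U\triangleq\{\delta\in T:\pi_i+\delta_i>0\text{ for all }i\},
\]
and let $\Psi^*$ be the Legendre transform of $\Psi(t)\triangleq\log\E\,\mathrm{e}^{\ip{t}{X-\pi}}$. Lower bounds on $\Psi^*$ give tail bounds for every linear functional of $X$, see \eqref{eq:halfspace}. We write $\KL(\pi\|x)=\sum_i\pi_i\log(\pi_i/x_i)$.

\begin{theorem}[Multivariate Bernstein Inequality]\label{thm:dir}
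For every $\delta\in U$,
\begin{align}\label{eq:dirbern}
\Psi^*(\delta)\geqslant\sum_{i=1}^k\frac{\delta_i^2}{2\left(\frac{\pi_i}{n+1}+\frac{2\delta_i}{3(n+2)}\right)},
\end{align}
and the two sides differ by $O(|\delta|^4)$ as $\delta\to0$. Moreover, for every $\lambda\in(0,1]$,
\begin{align}\label{eq:dirkl}
\Psi^*(\delta)\geqslant N_\lambda\,\KL(\pi\,\|\,\pi+\lambda\delta),\qquad
N_\lambda\triangleq\frac{\left(\sqrt{1-\lambda}+\sqrt{n+1-\lambda}\right)^2}{\lambda}.
\end{align}
\end{theorem}

\begin{remark}\label{rem:kl}
The case $\lambda=1$, where $N_\lambda=n$, is the bound of~\cite{pcgf} for Dirichlet vectors. As $\lambda\uparrow1$ we have $N_\lambda=n+2\sqrt{n(1-\lambda)}+O(1-\lambda)$, while the divergence changes by $O(1-\lambda)$. Hence for every $\delta\neq0$ some $\lambda<1$ is strictly better.
\end{remark}

\begin{theorem}[Sums of Dirichlet Process Means]\label{thm:sums}
Let $P_1,\dots,P_m$ be independent Dirichlet processes with concentration parameters $n_j>0$ and base probability measures $\nu_j$. Let $f_j$ be bounded measurable functions with $\int f_j\,\mathrm{d}\nu_j=0$, $\int f_j^2\,\mathrm{d}\nu_j=\sigma_j^2>0$ and $f_j\leqslant b_j$. Put
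\[
\bar v\triangleq\sum_j\frac{\sigma_j^2}{n_j+1},\qquad
\bar c\triangleq\max_j\frac{2(b_j-\sigma_j^2/b_j)}{n_j+2},\qquad
\bar d\triangleq\frac{1}{2\sum_j(n_j+3)}.
\]
Then for $0\leqslant\eps<\sum_jb_j$ the denominator below is positive and
\begin{align}
\Prob\Big\{\sum_j\int f_j\,\mathrm{d}P_j\geqslant\eps\Big\}\leqslant\exp\left(-\frac{\eps^2}{2(\bar v+\bar c\eps/3-\bar d\eps^2)}\right).
\end{align}
\end{theorem}

Here $\bar v$ is the exact variance of the sum. Two-valued functions $f_j$ give arbitrary linear combinations of independent beta variables. For a single beta variable the three constants are $v$, $c$ and $d_0$.

\subsection{A Differential Inequality for the Cram\'er Transform}

Fix $\delta\in T\setminus\{0\}$. On the open interval $\{\eps:\eps\delta\in U\}$ define
\[
I(\eps)\triangleq\Psi^*(\eps\delta),\qquad H(\eps)\triangleq\frac{\eps}{I'(\eps)},\qquad
\tau(\eps)\triangleq\Big(\sum_i\frac{\delta_i^2}{\pi_i+\eps\delta_i}\Big)^{-1}.
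\]

\begin{theorem}[Differential Inequality]\label{thm:ode}
The function $H$ extends to $0$ and is analytic and positive, $H-\eps H'$ is positive, $\tau$ is concave, and
\begin{align}\label{eq:ode}
\frac{H^2}{H-\eps H'}+nH\leqslant\tau.
\end{align}
Equality holds when $k=2$.
\end{theorem}

The \emph{beta case} is $\pi=(p,q)$ and $\delta=(1,-1)$. There the interval is $(-p,q)$, $I=\psi^*$ and $\tau(\eps)=(p+\eps)(q-\eps)$.

In the next statement $L$ is the right end of the interval. It reduces bounds on $H$ to algebra.

\begin{corollary}[Comparison Principle]\label{cor:compare}
Let $A$ be concave and continuously differentiable on $[0,L)$, with $A(0)>0$ and
\begin{align}\label{eq:super}
(\tau-nA)(A-\eps A')\leqslant A^2.
\end{align}
Then $H\leqslant A$ on $[0,L)$.
\end{corollary}

\subsection{Numerical Evaluation}

Table~\ref{tab:eval} compares closed-form lower bounds on $\psi^*$. The column KL is $\alpha\log\frac{p}{p+\eps}+\beta\log\frac{q}{q-\eps}$. Integrating the lower bound of \cite[Theorem 3.2]{sk} adds $(\eps-p\log(1+\eps/p))/q$ to it, which gives the next column.

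\begin{table}[ht]
\centering
\caption{Upper-tail exponents. Larger is better, and $\psi^*$ is the best possible.}
\label{tab:eval}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{ccccccc}
\toprule
$(\alpha,\beta)$ & $\eps$ & Bound \eqref{eq:skorski} & KL & Sra--Karp & Theorem~\ref{thm:main} & $\psi^*(\eps)$\\
\midrule
$(\frac12,\frac12)$ & 0.25 & 0.2500 & 0.1438 & 0.2384 & 0.2667 & 0.2683\\
$(1,1)$ & 0.25 & 0.3750 & 0.2877 & 0.3822 & 0.4054 & 0.4086\\
$(1,2)$ & 0.30 & 0.6532 & 0.5538 & 0.6829 & 0.7330 & 0.7337\\
$(2,1)$ & 0.15 & 0.2025 & 0.1920 & 0.2361 & 0.2406 & 0.2428\\
$(98,2)$ & 0.01 & 0.2577 & 0.3914 & 0.3939 & 0.3904 & 0.3939\\
\bottomrule
\end{tabular}
\end{table}

In these examples Theorem~\ref{thm:main} is within $1\%$ of $\psi^*$, whereas \eqref{eq:skorski} loses between $6\%$ and $35\%$. Logarithmic exponents can exceed ours, as in the last row, and they do so near the end of the support, where $\psi^*$ is unbounded. The bound \eqref{eq:dirkl} is suited to such cases.

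\section{Preliminaries}\label{sec:prelim}

\subsection{Cram\'er--Chernoff Method}

We use the standard theory of exponential families with bounded support~\cite[Chapter 9]{bn}. Adding a constant to all coordinates of $t$ does not change $\Psi(t)$, so we regard $\Psi$ as a function on $T$. Let $\E^t$ and $\Var^t$ refer to the law of $X$ tilted by $\mathrm{e}^{\ip{t}{X}}$. Then $\nabla\Psi(t)=\E^t[X]-\pi$, and $\nabla^2\Psi(t)$ is the tilted covariance, which is positive definite on $T$. The map $\nabla\Psi$ is an analytic diffeomorphism of $T$ onto $U$, with inverse $\nabla\Psi^*$.

Likewise, if $Z$ is centred, bounded and non-constant, with cumulant generating function $\psi_Z$, then $\psi_Z'$ maps $(0,\infty)$ onto $(0,\operatorname{ess\,sup}Z)$ with inverse $(\psi_Z^*)'$. Chernoff's inequality states that $\Prob\{Z\geqslant\eps\}\leqslant\mathrm{e}^{-\psi_Z^*(\eps)}$ for $\eps\geqslant0$. For $Z=\ip{f}{X-\pi}$ and $\eps=\psi_Z'(s)$, $s>0$, the vector $\delta=\nabla\Psi(sf)$ satisfies $\ip{f}{\delta}=\eps$ and $\Psi^*(\delta)=\psi_Z^*(\eps)$. Therefore
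\begin{align}\label{eq:halfspace}
\Prob\{\ip{f}{X-\pi}\geqslant\eps\}\leqslant\exp\big(-\inf\{\Psi^*(\delta):\delta\in U,\ \ip{f}{\delta}=\eps\}\big).
\end{align}

\subsection{Beta and Dirichlet Distribution Properties}

For a probability vector $x$ and $f,t\in\mathbb R^k$, let $\cov_x(f,t)\triangleq\sum_ix_if_it_i-\ip{f}{x}\ip{t}{x}$ and $\var_x(f)\triangleq\cov_x(f,f)$. The following is the well-known Stein identity of the Dirichlet law (see, e.g.,~\cite{grr}) for exponential test functions.

\begin{lemma}[Stein Identity]\label{lem:stein}
For $X\sim\mathsf{Dir}(n\pi)$ and $f,t\in\mathbb R^k$,
\[
\E^t[\cov_X(f,t)]=n\ip{f}{\E^t[X]-\pi}.
\]
\end{lemma}

We also quote four classical facts.
\begin{enumerate}
\item[(F1)] If $X\sim\mathsf{Beta}(\alpha,\beta)$ and $1\leqslant\alpha\leqslant\beta$, then the median is at most the mean, so $\Prob\{X\geqslant p\}\leqslant1/2$~\cite{gm}.
\item[(F2)] If a real random variable $X$ has a log-concave density, then $\Prob\{X\geqslant\E X\}\leqslant1-1/\mathrm{e}$ \cite[Lemma 5.4]{lv}.
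\item[(F3)] A Dirichlet process with parameters $n,\nu$ has the law of $\sum_l W_l\,\mathrm{Dirac}(\xi_l)$. Here the $\xi_l$ are i.i.d.\ with law $\nu$, and $(W_l)$ is an independent random probability sequence whose law depends only on $n$~\cite{sethuraman}.
\item[(F4)] Among centred variables $\xi\leqslant b$ with variance $\sigma^2>0$, the one supported on $\{-\sigma^2/b,\,b\}$ maximizes $\E\,\mathrm{e}^{t\xi}$ for every $t\geqslant0$ (Bennett~\cite{bennett}; see \cite[Lemma 2]{hoeffding}).
\end{enumerate}

\subsection{Elementary Inequalities}

\begin{lemma}[Harmonic Mean]\label{lem:hm}
Let $Y$ be a random variable with values in a compact subset of $(0,M]$, and let $\hm(Y)\triangleq1/\E[1/Y]$. Then:
\begin{enumerate}
\item[(a)] $\hm(Y)=\min\{\E[W^2Y]:\E W=1\}$, attained at $W=\hm(Y)/Y$;
\item[(b)] $\hm(Y)\leqslant\E Y-\Var[Y]/M$.
\end{enumerate}
\end{lemma}

We need the logarithmic inequality used in~\cite{skorski}, for both signs of $u$:
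\begin{align}\label{eq:log}
u-\log(1+u)\geqslant\frac{u^2}{2(1+2u/3)},\qquad u>-1.
\end{align}
It holds because the difference of the two sides vanishes at $0$ and has derivative $u^3/((1+u)(3+2u)^2)$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:stein}}

Let $g(x)=\prod_jx_j^{a_j}$ be a monomial of degree $|a|$. The formula for Dirichlet moments gives $(n+|a|)\E[X_ig(X)]=(n\pi_i+a_i)\E[g(X)]$, which can be written as
\[
n\,\E[(X_i-\pi_i)g(X)]=\E\big[X_i\big(\partial_ig(X)-\ip{X}{\nabla g(X)}\big)\big].
\]
This extends to $g(x)=\mathrm{e}^{\ip{t}{x}}$, whose Taylor series converges uniformly on the simplex together with its gradient. Multiply by $f_i$, sum over $i$ and divide by $\E[g(X)]$.\qed

\subsection{Proof of Lemma~\ref{lem:hm}}

Part (a) is the Cauchy--Schwarz inequality $(\E W)^2\leqslant\E[W^2Y]\,\E[1/Y]$ with its equality case. For (b), put $h=\hm(Y)$. Then
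\[
\E Y-h=\E\left[\frac{(Y-h)^2}{Y}\right]\geqslant\frac{\E[(Y-h)^2]}{M}\geqslant\frac{\Var[Y]}{M}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:ode} and Corollary~\ref{cor:compare}}

Let $t=\nabla\Psi^*(\eps\delta)$ and $\Sigma=\nabla^2\Psi(t)$. Then
\[
\E^t[X]=\pi+\eps\delta,\qquad I'(\eps)=\ip{\delta}{t},\qquad I''(\eps)=\ip{\delta}{\Sigma^{-1}\delta}>0.
\]
As $I$ is analytic and $I'(0)=0$, the function $H$ is analytic and positive, with $H(0)=1/I''(0)$. Differentiating $I'=\eps/H$ gives $I''=(H-\eps H')/H^2$. So $H-\eps H'>0$, and \eqref{eq:ode} reads
\begin{align}\label{eq:ode2}
\frac1{I''}+nH\leqslant\tau.
\end{align}

Take $f\in T$ with $\ip{f}{\delta}=1$ and put $x=\pi+\eps\delta$. By Cauchy--Schwarz,
\[
1=\Big(\sum_i(f_i-\ip{f}{x})\delta_i\Big)^2\leqslant\frac{\var_x(f)}{\tau(\eps)},
\]
with equality when $f_i=\tau(\eps)\delta_i/x_i+\mathrm{const}$. Hence
\begin{align}\label{eq:taumin}
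\tau(\eps)=\min\{\var_{\pi+\eps\delta}(f):f\in T,\ \ip{f}{\delta}=1\}.
\end{align}
Each function under the minimum is a concave quadratic in $\eps$, so $\tau$ is concave.

By continuity it suffices to prove \eqref{eq:ode2} for $\eps\neq0$. For $f$ as above, the law of total variance gives
\begin{align}\label{eq:total}
\var_{\pi+\eps\delta}(f)=\Var^t[\ip{f}{X}]+\E^t[\var_X(f)].
\end{align}
We apply Cauchy--Schwarz to each term. The first is
\[
\ip{f}{\Sigma f}\geqslant\frac{\ip{f}{\delta}^2}{\ip{\delta}{\Sigma^{-1}\delta}}=\frac1{I''(\eps)}.
\]
For the second, Lemma~\ref{lem:stein} gives $\E^t[\cov_X(f,t)]=n\eps$ and $\E^t[\var_X(t)]=n\eps I'(\eps)>0$, so
\[
\E^t[\var_X(f)]\geqslant\frac{(n\eps)^2}{n\eps I'(\eps)}=nH(\eps).
\]
With \eqref{eq:taumin} and \eqref{eq:total} this proves \eqref{eq:ode2}. If $k=2$, then $T$ is a line and the last two estimates are equalities. This proves the theorem.

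For the corollary, concavity gives $A-\eps A'\geqslant A(0)>0$. Let $[0,L')\subseteq[0,L)$ be the largest interval on which $A>0$, and put $K=\eps/A$ there. Then $K'=(A-\eps A')/A^2>0$, and \eqref{eq:super} and \eqref{eq:ode2} give
\[
\frac1{K'}+\frac{n\eps}{K}\geqslant\tau\geqslant\frac1{I''}+\frac{n\eps}{I'}\qquad\text{on }(0,L').
\]
Thus $K'<I''$ wherever $K>I'$. The function $K-I'$ vanishes at $0$ and decreases wherever it is positive, so it is never positive. Hence $H\leqslant A$ on $(0,L')$, and at $0$ by continuity. If $L'<L$, we would get $0<H(L')\leqslant A(L')=0$. Therefore $L'=L$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Since $1-X\sim\mathsf{Beta}(\beta,\alpha)$, only the upper tail needs proof. By Chernoff's inequality it is enough to show $G\leqslant Q$ on $[0,q)$. We express $G$ as a harmonic mean of $H$, bound $H$ in two ways by the comparison principle, and then average these bounds.

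We work in the beta case and abbreviate
\begin{align}\label{eq:abbr}
\theta\triangleq\frac c2=\frac{q-p}{n+2},\qquad\rho\triangleq\frac{1+\theta^2/v}{n+3},\qquad\text{so that}\quad d_1=\frac\rho2+\frac{\theta^2}{18v}.
\end{align}
In this notation $\tau(\eps)=(n+1)v+(n+2)\theta\eps-\eps^2$. Let $S$ have density $2s$ on $[0,1]$. Then
\begin{align}\label{eq:S}
\E S=\tfrac23,\qquad\E S^2=\tfrac12,\qquad\Var[S]=\tfrac1{18},\qquad\mathbf{Cov}[S,S^2]=\tfrac1{15}.
\end{align}

\begin{clm}\label{clm:hm}
For $-p<\eps<q$ we have $G(\eps)=\hm(H(S\eps))$.
\end{clm}
\begin{proof}
We have $\psi^*(\eps)=\int_0^\eps\frac{y\,\mathrm{d}y}{H(y)}=\frac{\eps^2}{2}\E\left[\frac{1}{H(S\eps)}\right]$. At $\eps=0$, equality in \eqref{eq:ode} gives $H(0)=v$.\qed
\end{proof}

\begin{clm}\label{clm:first}
For $0\leqslant\eps<q$ we have $H(\eps)\leqslant v+\theta\eps-\dfrac{\eps^2}{n+3}$.
\end{clm}
\begin{proof}
The right-hand side $A$ is concave and satisfies $(n+1)A+\eps A'=\tau$. Hence $(\tau-nA)(A-\eps A')=A^2-(\eps A')^2\leqslant A^2$, and Corollary~\ref{cor:compare} applies.\qed
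\end{proof}

\begin{clm}\label{clm:second}
For $0\leqslant\eps<q$ we have $H(\eps)\leqslant v+\theta\eps-\dfrac{\rho\eps^2}{1+\theta_+\eps/v}$.
\end{clm}
\begin{proof}
The right-hand side $A$ is again concave, with $A(0)=v$. With $\mu=1+\theta_+\eps/v\geqslant1$ we compute
\[
A-\eps A'=v+\frac{\rho\eps^2}{\mu^2},\qquad\tau-nA=v+2\theta\eps-\eps^2+\frac{n\rho\eps^2}{\mu}.
\]
Expanding and using $\theta^2+v=(n+3)\rho v$, we get $A^2-(\tau-nA)(A-\eps A')=\rho\eps^2R/\mu^2$, where
\[
R=v(\mu-1)\big((n+3)\mu+1\big)-2\theta\eps(\mu+1)+\eps^2\Big(1+\rho-\frac{n\rho}{\mu}\Big).
\]
Since $n\rho/\mu\leqslant1+\theta^2/v$, the last term is at least $-\theta^2\eps^2/v$.

\underline{Case $\alpha<\beta$}: here $\theta>0$ and $v(\mu-1)=\theta\eps$. Therefore
\[
R\geqslant\theta\eps\big[(n+3)\mu+1-2(\mu+1)-(\mu-1)\big]=n\mu\theta\eps\geqslant0.
\]

\underline{Case $\alpha\geqslant\beta$}: here $\theta\leqslant0$ and $\mu=1$, so $R\geqslant|\theta|\eps\,(4-|\theta|\eps/v)$. This is non-negative because
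\[
\frac{|\theta|\eps}{v}\leqslant\frac{|\theta|q}{v}=\frac{(p-q)(n+1)}{p(n+2)}<1.
\]
In both cases Corollary~\ref{cor:compare} applies.\qed
\end{proof}

Claims~\ref{clm:hm} and~\ref{clm:first}, together with \eqref{eq:S}, give
\begin{align}\label{eq:Gd0}
G(\eps)\leqslant\E[H(S\eps)]\leqslant v+\frac{c\eps}{3}-d_0\eps^2.
\end{align}
The remaining half of the theorem is the following.

\begin{clm}\label{clm:third}
For $0\leqslant\eps<q$ we have $G(\eps)\leqslant v+\dfrac{c\eps}{3}-\dfrac{d_1\eps^2}{1+c_+\eps/v}$.
\end{clm}
\begin{proof}
Put $u=\theta\eps/v$ and $b=\rho\eps^2/v$. By \eqref{eq:abbr}, the claim says that
\begin{align}\label{eq:goal}
\frac{G(\eps)}{v}\leqslant1+\frac{2u}{3}-\frac{b/2+u^2/18}{1+2u_+}.
\end{align}
Let $b'=b/(1+u_+)$ and $Y=1+uS-b'S^2$. Claim~\ref{clm:second} shows that $H(S\eps)/v\leqslant Y$, so $Y$ is bounded away from $0$. Also $Y\leqslant1+u_+$, and $\Var[Y]\geqslant u^2/18-2ub'/15$ by \eqref{eq:S}. Claim~\ref{clm:hm} and Lemma~\ref{lem:hm}(b) now give
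\[
\frac{G(\eps)}{v}\leqslant\hm(Y)\leqslant1+\frac{2u}{3}-\frac{b'}{2}-\frac{u^2/18-2ub'/15}{1+u_+}.
\]
For $u\leqslant0$ this implies \eqref{eq:goal} directly. For $u>0$ the right-hand side equals
\[
1+\frac{2u}{3}-\frac{u^2}{18(1+u)}-\frac b2\cdot\frac{1+11u/15}{(1+u)^2},
\]
and \eqref{eq:goal} follows from $(1+11u/15)(1+2u)\geqslant(1+u)^2$.\qed
\end{proof}

By \eqref{eq:Gd0} and Claim~\ref{clm:third} we have $0<G\leqslant Q$, which proves Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:shape} and Corollary~\ref{cor:all}}

We first show that $H$ is strictly concave. Put $V=\tau-nH$ and $r=H/V$. Equality in \eqref{eq:ode} shows that $V>0$ and $H-\eps H'=H^2/V$ on $(-p,q)$. Differentiation gives
\begin{align}\label{eq:d1}
-\eps H''=2rH'-r^2V'.
\end{align}
We differentiate once more and use $H'-rV'=Vr'$ and $V''=-2-nH''$. The result is
\begin{align}\label{eq:d2}
\eps H'''+(1+2r+nr^2)H''=-2r^2-2V(r')^2<0.
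\end{align}

At $\eps=0$ we have $H=V=v$ and $r=1$. Then \eqref{eq:d1} gives $2H'(0)=V'(0)=(n+2)\theta-nH'(0)$, so $H'(0)=\theta$ and $r'(0)=-\theta/v$. Now \eqref{eq:d2} gives $H''(0)=-2\rho<0$.

Suppose that $H''$ has a zero, and let $\eps_0$ be a zero closest to the origin. Since $H''<0$ between $0$ and $\eps_0$, we have $\eps_0H'''(\eps_0)\geqslant0$, whatever the sign of $\eps_0$. This contradicts \eqref{eq:d2}. Thus $H''<0$ on $(-p,q)$.

Let $\eps$ be the midpoint of $\eps_1\neq\eps_2$, and let $W>0$ attain the minimum in Lemma~\ref{lem:hm}(a) for $Y=H(S\eps)$. By Claim~\ref{clm:hm},
\[
G(\eps)=\E[W^2H(S\eps)]>\frac{\E[W^2H(S\eps_1)]+\E[W^2H(S\eps_2)]}{2}\geqslant\frac{G(\eps_1)+G(\eps_2)}{2}.
\]
As $G$ is smooth, it is strictly concave.

Next, $H(\eps)=v+\theta\eps-\rho\eps^2+O(\eps^3)$. With $u,b$ as in Claim~\ref{clm:third},
\[
\frac{v}{G(\eps)}=\E\big[1-uS+(b+u^2)S^2\big]+O(\eps^3)=1-\frac{2u}3+\frac{b+u^2}{2}+O(\eps^3).
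\]
Inverting gives $G(\eps)/v=1+2u/3-b/2-u^2/18+O(\eps^3)$, which is \eqref{eq:Gexp}.

For the corollary, let $\eps\uparrow q$. From $nH<\tau$ we get $(\psi^*)'>n\eps/\tau$, so $\psi^*\to\infty$ and $G\to0$. On the other hand,
\[
\psi^*(\eps)\leqslant-\log\Prob\{X\geqslant p+\eps\}=O\Big(\log\frac1{q-\eps}\Big),
\]
so $G(\eps)/(q-\eps)\to\infty$. Hence $G'$ is not bounded below, and $c_z=3G'(z)$ decreases continuously from $c$ to $-\infty$.

The line $v_z+c_z\eps/3$ is the tangent to $G$ at $z$, so $(v_z,c_z)$ is admissible and gives equality at $\eps=z$. Let $(v',c')$ be any admissible pair. If $c'\geqslant c$, take $z=0$, and otherwise take the $z$ with $c_z=c'$. Admissibility at $\eps=z$ gives $v'\geqslant v_z$, and $c'\geqslant c_z$ by construction. Finally, $v_z$ is strictly increasing and $c_z$ strictly decreasing in $z$, so no two of these pairs are comparable. They are therefore exactly the optimal ones.\qed

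\subsection{Proof of Theorem~\ref{thm:prefactor}}

Let $x=p+\eps$. We show that for $\alpha\geqslant1$
\begin{align}\label{eq:chain}
\frac{\Prob\{X\geqslant x\}}{\Prob\{X\geqslant p\}}\leqslant\Big(\frac xp\Big)^{\alpha-1}\Big(\frac{1-x}{q}\Big)^{\beta}\leqslant\mathrm{e}^{-\psi^*(\eps)}.
\end{align}
The first inequality is a weak form of \cite[Proposition 3.1]{hd}. It holds because $\Prob\{X\geqslant x\}/(x^{\alpha-1}(1-x)^\beta)$ is a constant multiple of
\[
\int_0^1\Big(1+s\,\frac{1-x}{x}\Big)^{\alpha-1}(1-s)^{\beta-1}\,\mathrm{d}s,
\]
which is non-increasing in $x$.

For the second, tilt the law of $X$ by $\mathrm{e}^{tX}$ with $t>0$. Then $t(1-X)$ has a density proportional to $y^{\beta-1}\mathrm{e}^{-y}(1-y/t)^{\alpha-1}$ on $(0,t)$. For $t_1<t_2$, the ratio of the density at $t_1$ to the density at $t_2$ is non-increasing on $(0,t_2)$. So the mean $t(q-\psi'(t))$ is non-decreasing in $t$, that is, $t\psi''(t)\leqslant q-\psi'(t)$. At $t=(\psi^*)'(\eps)$, equality in \eqref{eq:ode2} reads $\psi''(t)+n\eps/t=x(1-x)$. Therefore
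\[
(\psi^*)'(\eps)=\frac{n\eps+t\psi''(t)}{x(1-x)}\leqslant\frac{n\eps+1-x}{x(1-x)}=\frac{\beta}{1-x}-\frac{\alpha-1}{x},
\]
and integration completes the proof of \eqref{eq:chain}.

For $\alpha,\beta\geqslant1$ the density is log-concave, so (F1) and (F2) give $\Prob\{X\geqslant p\}\leqslant C$. With \eqref{eq:chain} and Theorem~\ref{thm:main} this proves \eqref{eq:prefactor}. At $\eps=0$ the value $1/2$ is attained for $\alpha=\beta$. The value $1-1/\mathrm{e}$ is the limit of $\Prob\{X\geqslant p\}=1-p^\alpha$ for $\beta=1$ and $\alpha\to\infty$.

It remains to compare with \eqref{eq:hd}. Put $w=\eps/q\in[0,1)$ and
\[
M=pq+\tfrac23(q-p)_+\eps,\qquad\Delta=\frac{2(p-q)_+\eps}{3(n+2)}+d_0\eps^2.
\]
Then $0<Q\leqslant M/(n+1)-\Delta$, so $1/Q\geqslant(n+1)/M+(n+1)^2\Delta/M^2$. The ratio of \eqref{eq:prefactor} to \eqref{eq:hd} is thus at most $C\mathrm{e}^{\gamma}$, where
\[
\gamma=\frac{p\eps^2}{2qM}-\frac{(n+1)^2\Delta\eps^2}{2M^2}.
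\]
The first term is at most $w^2/2$. For $\alpha\leqslant\beta$ the ratio is therefore at most $\sqrt{\mathrm{e}}/2<0.83$. For $\alpha>\beta$ we have $M=pq$. Using $(n+1)^2\geqslant n(n+2)$, $nq\geqslant1$ and $n\geqslant2$, we get
\[
(n+1)^2\Delta\geqslant\tfrac23(p-q)w+\tfrac25qw^2\geqslant\tfrac25pw^2.
\]
Hence $\gamma\leqslant w^2/2-w^4/5\leqslant3/10$, and the ratio is at most $(1-1/\mathrm{e})\,\mathrm{e}^{3/10}<0.86$.\qed

\subsection{Proof of Theorem~\ref{thm:dir}}

Let $\delta\in U\setminus\{0\}$, so that $L>1$. Write $N=N_\lambda$ and $a=\sqrt{N\lambda(1-\lambda)}$. Squaring $\sqrt{N\lambda}-\sqrt{1-\lambda}=\sqrt{n+1-\lambda}$ gives $N\lambda=n+2a$.

The function $A(\eps)=\tau(\lambda\eps)/(N\lambda^2)$ is positive and concave on $[0,L)$, so $D=A-\eps A'>0$. By concavity of $\tau$,
\[
\tau(\eps)\leqslant\tau(\lambda\eps)+(1-\lambda)\eps\,\tau'(\lambda\eps)=N\lambda^2A+N\lambda(1-\lambda)\eps A'=(n+2a)A-a^2D.
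\]
Hence $(\tau-nA)D\leqslant2aAD-a^2D^2\leqslant A^2$. Corollary~\ref{cor:compare} and $\sum_i\delta_i=0$ give
\[
I'(\eps)\geqslant\frac{\eps}{A(\eps)}=N\sum_i\frac{\lambda^2\eps\,\delta_i^2}{\pi_i+\lambda\eps\delta_i}=N\frac{\mathrm{d}}{\mathrm{d}\eps}\KL(\pi\,\|\,\pi+\lambda\eps\delta).
\]
Integrating over $[0,1]$ proves \eqref{eq:dirkl}.

Now take $\lambda=\frac{n+1}{n+2}$, for which $N=\frac{(n+2)^2}{n+1}$. With $u_i=\lambda\delta_i/\pi_i$ the divergence equals $\sum_i\pi_i(u_i-\log(1+u_i))$, and \eqref{eq:log} gives \eqref{eq:dirbern}.

For the expansion, let $\ip{t}{\pi}=0$, and let $\Gamma\sim\mathsf{Gamma}(n)$ be independent of $X$. The variables $\Gamma X_i$ are independent with laws $\mathsf{Gamma}(n\pi_i)$. So $\Gamma\ip{t}{X}$ is centred, with second moment $n\sum_i\pi_it_i^2$ and third moment $2n\sum_i\pi_it_i^3$. Dividing by the moments of $\Gamma$ gives
\[
\Psi(t)=\frac{\sum_i\pi_it_i^2}{2(n+1)}+\frac{\sum_i\pi_it_i^3}{3(n+1)(n+2)}+O(|t|^4).
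\]
The maximizer in the definition of $\Psi^*(\delta)$ is thus $t_i=(n+1)\delta_i/\pi_i+O(|\delta|^2)$. Dropping this remainder changes the value by $O(|\delta|^4)$, so
\[
\Psi^*(\delta)=\frac{n+1}{2}\sum_i\frac{\delta_i^2}{\pi_i}-\frac{(n+1)^2}{3(n+2)}\sum_i\frac{\delta_i^3}{\pi_i^2}+O(|\delta|^4).
\]
The right-hand side of \eqref{eq:dirbern} has the same expansion.\qed

\subsection{Proof of Theorem~\ref{thm:sums}}

Let $t>0$. Given the weights in (F3), the conditional expectation of $\exp(t\int f_j\,\mathrm{d}P_j)$ is $\prod_l\int\mathrm{e}^{tW_lf_j}\,\mathrm{d}\nu_j$. By (F4), no factor decreases when the law of $f_j$ is replaced by the centred law on $\{-\sigma_j^2/b_j,\,b_j\}$. For this two-point law the Dirichlet process mean is $w_j(X_j-p_j)$, where
\[
w_j=b_j+\frac{\sigma_j^2}{b_j},\qquad p_j=\frac{\sigma_j^2}{b_j^2+\sigma_j^2},\qquad X_j\sim\mathsf{Beta}\big(n_jp_j,\,n_j(1-p_j)\big).
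\]
The probability in the theorem is therefore at most $\mathrm{e}^{-\psi_Z^*(\eps)}$, where $Z=\sum_jw_j(X_j-p_j)$ with independent $X_j$.

Let $y_j>0$ be the derivative at $t$ of the cumulant generating function of $w_j(X_j-p_j)$. We have $w_j^2p_j(1-p_j)=\sigma_j^2$ and $w_j(1-2p_j)=b_j-\sigma_j^2/b_j$. Claim~\ref{clm:first} for $X_j$ at the point $y_j/w_j$, multiplied by $w_j^2$, gives
\[
\frac{y_j}{t}\leqslant\frac{\sigma_j^2}{n_j+1}+\frac{b_j-\sigma_j^2/b_j}{n_j+2}\,y_j-\frac{y_j^2}{n_j+3}.
\]
Put $y=\sum_jy_j=\psi_Z'(t)$. By Cauchy--Schwarz, $\sum_jy_j^2/(n_j+3)\geqslant2\bar dy^2$. Summing over $j$ yields
\[
H_Z(y)\triangleq\frac{y}{(\psi_Z^*)'(y)}=\frac yt\leqslant\bar v+\frac{\bar cy}{2}-2\bar dy^2.
\]
As $t$ runs over $(0,\infty)$, $y$ runs over $(0,\sum_jb_j)$. Exactly as in Claim~\ref{clm:hm} and \eqref{eq:Gd0}, for $\eps$ in this interval
\[
0<\frac{\eps^2}{2\psi_Z^*(\eps)}=\hm(H_Z(S\eps))\leqslant\E[H_Z(S\eps)]\leqslant\bar v+\frac{\bar c\eps}{3}-\bar d\eps^2.
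\]
The case $\eps=0$ is trivial.\qed

\section{Conclusion}\label{sec:conclusion}

Both tails of every beta distribution satisfy a closed-form Bernstein inequality that agrees with the Cram\'er transform through the fourth order. The optimal two-parameter Bernstein inequalities are the tangents of one concave function. The differential inequality behind these facts holds in every dimension, and yields Bernstein bounds with the exact variance for Dirichlet vectors and for sums of Dirichlet process means.

\begin{thebibliography}{99}

\bibitem{bn} O. Barndorff-Nielsen, \emph{Information and Exponential Families in Statistical Theory}, Wiley, 1978.

\bibitem{bennett} G. Bennett, \emph{Probability inequalities for the sum of independent random variables}, J. Amer. Statist. Assoc. \textbf{57} (1962), 33--45.

\bibitem{dz} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

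\bibitem{dumbgen} L. D\"umbgen, \emph{New goodness-of-fit tests and their application to nonparametric confidence sets}, Ann. Statist. \textbf{26} (1998), 288--314.

\bibitem{grr} H. L. Gan, A. R\"ollin and N. Ross, \emph{Dirichlet approximation of equilibrium distributions in Cannings models with mutation}, Adv. Appl. Probab. \textbf{49} (2017), 927--959.

\bibitem{gm} R. A. Groeneveld and G. Meeden, \emph{The mode, median, and mean inequality}, Amer. Statist. \textbf{31} (1977), 120--121.

\bibitem{hd} A. Henzi and L. D\"umbgen, \emph{Some new inequalities for beta distributions}, Statist. Probab. Lett. \textbf{195} (2023), 109783. Numbering follows the extended version, \emph{Various new inequalities for beta distributions}, arXiv:2202.06718v9.

\bibitem{hoeffding} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

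\bibitem{lv} L. Lov\'asz and S. Vempala, \emph{The geometry of logconcave functions and sampling algorithms}, Random Structures Algorithms \textbf{30} (2007), 307--358.

\bibitem{ma} O. Marchal and J. Arbel, \emph{On the sub-Gaussianity of the Beta and Dirichlet distributions}, Electron. Commun. Probab. \textbf{22} (2017), 1--14.

\bibitem{massart} P. Massart, \emph{The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality}, Ann. Probab. \textbf{18} (1990), 1269--1283.

\bibitem{perrault} P. Perrault, \emph{Sharper perturbed-Kullback--Leibler exponential tail bounds for Beta and Dirichlet distributions}, arXiv:2508.07991, 2025.

\bibitem{pcgf} P. Perrault, D. Belomestny, P. M\'enard, \'E. Moulines, A. Naumov, D. Tiapkin and M. Valko, \emph{A new bound on the cumulant generating function of Dirichlet processes}, arXiv:2409.18621, 2024.

\bibitem{sh} L. Sablica and K. Hornik, \emph{On bounds for Kummer's function ratio}, Math. Comp. \textbf{91} (2022), 887--907.

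\bibitem{segura} J. Segura, \emph{Sharp bounds for cumulative distribution functions}, J. Math. Anal. Appl. \textbf{436} (2016), 748--763.

\bibitem{sethuraman} J. Sethuraman, \emph{A constructive definition of Dirichlet priors}, Statist. Sinica \textbf{4} (1994), 639--650.

\bibitem{skorski} M. Skorski, \emph{Bernstein-type bounds for beta distribution}, Mod. Stoch. Theory Appl. \textbf{10} (2023), 211--228; arXiv:2101.02094.

\bibitem{sk} S. Sra and D. Karp, \emph{The multivariate Watson distribution: maximum-likelihood estimation and other aspects}, J. Multivariate Anal. \textbf{114} (2013), 256--269.

\bibitem{tiapkin} D. Tiapkin et al., \emph{Optimistic posterior sampling for reinforcement learning with few samples and tight guarantees}, arXiv:2209.14414, 2022.

\end{thebibliography}

\end{document}
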